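\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rk}[1]{\lvert #1\rvert_\circ}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Two Samples per Shared Neuron:\\ The Exact Learning Curve of Weight Decay\\ in Multi-Output ReLU Networks}
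\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a multi-output ReLU network gains from the neuron sharing that weight decay induces. We consider $D$ regression tasks built from the same $K$ unknown, nearly orthogonal neurons on $\R^d$. Each task has its own $N$ Gaussian inputs, and a shallow network of unrestricted width is fit to all tasks with weight decay. Let $K\to\infty$ with $N/K\to\alpha$ and $D\gg d\log K$. We prove that the test error of every minimizer is asymptotically Gaussian, with a variance given by scalar equations that do not involve $d$. For interpolation of noiseless labels with equally important neurons, the variance is $(2-\alpha)^2/(4-\alpha)$ when $\alpha<2$ and zero otherwise. At every noise level, minimum-norm interpolation with $2N$ samples per task is at least as accurate as a Bayes oracle that is given the true neurons and $N$ samples, and the factor two is sharp. We also find the limiting weight that the network places on each true neuron. The results allow $N\ll d$, and in that regime, with noisy labels, the required number of tasks is optimal up to the logarithm.
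\end{abstract}

\section{Introduction}

Training a shallow multi-output ReLU network with weight decay is a multi-task lasso problem over a continuum of neurons. \citet{shenouda} built the vector-valued variation spaces on this observation and showed that the regularizer favors \emph{neuron sharing}: two nearby neurons that serve different outputs are better merged. They proposed this as a reason why weight decay learns features that help many tasks.

That proposal raises two quantitative questions. If the tasks really are built from common neurons, are those the neurons that the network shares? And how many samples does each task then need, compared with a learner that is handed the neurons in advance?

This paper answers both questions, with exact constants, in a teacher--student model. With enough tasks, the trained network predicts like a particular ridge regression on the true neurons. It also holds a cloud of other neurons, which memorize training residuals, have no effect on fresh inputs, and set the ridge penalty. Not knowing the neurons costs a factor of at most two in the number of samples per task, and this factor does not depend on the input dimension.

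To the best of our knowledge, this is the first exact learning curve for global minimizers of weight decay in a ReLU network that must learn a growing number of neurons. Earlier exact results concern linear or quadratic models, and earlier results for ReLU networks are bounds or treat a few neurons (Section~\ref{sec:related}).

\subsection{Organization and Main Contributions}

In Section~\ref{sec:model} we describe the training problem and the data. In Section~\ref{sec:curve} we state the main result (Theorem~\ref{thm:main}), which gives the limiting test error for every sample ratio, noise level and regularization strength. We deduce that the noiseless transition occurs at $N=2K$, that tuning the regularization never improves on interpolation, and that the price relative to the oracle is a factor of two (Corollary~\ref{cor:two}).

In Section~\ref{sec:neurons} we locate the neurons of the trained network (Theorem~\ref{thm:neurons}). In Section~\ref{sec:tasks} we show that, with noisy labels and $N\ll d$, no method learns anything from $o(d)$ tasks. The longer proofs are in the appendices.

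\section{Weight Decay and the Multi-Task Model}\label{sec:model}

Let $\sigma(u)=\max\{u,0\}$ and consider networks of any finite width,
\[
f_\theta(x)=q(x)+\sum_j v_j\,\sigma(w_j^Tx),\qquad w_j\in\R^d,\quad v_j\in\R^D .
\]
The term $q$ is not penalized, and its components lie in the space $\cP$ of polynomials of degree less than $\ell$. We treat two architectures together: $\ell=1$ is an output bias and $\ell=2$ is a skip connection.

Throughout, $Z$ is standard normal and $L^2$ refers to the standard Gaussian measure. Define
\[
\phi(u)=\frac{\sigma(u)-(2\pi)^{-1/2}}{c_1}\quad(\ell=1),\qquad
\phi(u)=\frac{\sigma(u)-u/2-(2\pi)^{-1/2}}{c_2}\quad(\ell=2),
\]
where $c_\ell>0$ is chosen so that $\E\phi(Z)^2=1$. For a unit vector $w$, let $\phi_w(x)=\phi(w^Tx)$. This is a ReLU neuron up to scale and an element of $\cP$. It has unit norm in $L^2$ and is orthogonal to $\cP$. The Hermite expansion of $\phi$ starts at degree $\ell$, so $|\langle\phi_w,\phi_{w'}\rangle|\le|w^Tw'|^\ell$.

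The tasks $t=1,\dots,D$ share unit vectors $w_1^\star,\dots,w_K^\star$, and their labels are
\[
y_{t,i}=f_t^\star(x_{t,i})+\xi_{t,i},\quad i=1,\dots,N,\qquad
f_t^\star=q_t^\star+\sum_{k=1}^K\beta_{t,k}\,\phi_{w_k^\star}.
\]
The inputs $x_{t,i}\sim\mathsf N(0,I_d)$, the coefficients $\beta_{t,k}\sim\mathsf N(0,s_k^2/K)$ and the noise $\xi_{t,i}\sim\mathsf N(0,\eta^2)$ are all independent. The number $s_k$ measures the importance of neuron $k$. The term $q_t^\star\in\cP$ is arbitrary and may depend on $\beta_t$, so plain ReLU teachers are included.

For $\lambda>0$, the weight decay objective is
\begin{equation}\label{eq:J}
\cJ(\theta)=\frac1{\lambda KD}\sum_{t,i}\big(y_{t,i}-f_{\theta,t}(x_{t,i})\big)^2
+\frac{c_\ell}{\sqrt{KD}}\sum_j\big(\|v_j\|^2+\|w_j\|^2\big).
\end{equation}
For $\lambda=0$, the first term is replaced by the constraint that all labels are fit exactly. We record the hidden layer by the \emph{neuron measure}
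\[
\mu_\theta=\frac{c_\ell}{\sqrt{KD}}\sum_j\|v_j\|\|w_j\|\,\delta_{w_j/\|w_j\|},
\]
whose total mass we write as $|\mu_\theta|$. With $\mu=\mu_\theta$ and a modified $q$,
\begin{equation}\label{eq:rep}
f_\theta=q+\sqrt{KD}\int e(w)\,\phi_w\dd\mu(w),\qquad e(w)\in\R^D,\quad\|e(w)\|\le1 .
\end{equation}
The penalty in \eqref{eq:J} is at least $2|\mu|$, with equality for balanced weights. By Carath\'eodory's theorem, any integral of the form \eqref{eq:rep} agrees on the training data with a network of at most $ND+1$ neurons and no larger mass. So $\inf\cJ$, taken over all widths, does not change if general measures are allowed. This is the variation-space formulation of \citet{shenouda}, with a loss that sees one output per example.

\begin{assumption}\label{as}
The numbers $\eta,\lambda\ge0$ are fixed, $K\to\infty$, and the following hold for some constants $c,C>0$.
\begin{enumerate}
\item[(a)] $N/K\to\alpha\in(0,\infty)$, $d^{\ell-1}=o(K)$ and $K=o(d^\ell)$.
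\item[(b)] $D/(d\log K)\to\infty$ and $D\le K^C$.
\item[(c)] $\sum_{j\ne k}|w_j^{\star T}w_k^\star|^{2\ell}=o(K)$ and $\max_{j\ne k}|w_j^{\star T}w_k^\star|\le K^{-c}$.
\item[(d)] The $s_k$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to the law of a random variable $S$.
\end{enumerate}
\end{assumption}

Condition (c) holds for orthonormal directions. Under (a), it also holds with probability tending to one for independent uniform directions. When $\ell=1$, each task has far fewer samples than input dimensions. When $\ell=2$, the teacher is overcomplete, with $d\ll K\ll d^2$.

\section{The Learning Curve}\label{sec:curve}

The answer is expressed through an effective noise level $\tau\ge0$ and a threshold ratio $\gamma\ge1$. Set
\[
a(s)=\big(\sqrt{s^2+\tau^2}-\gamma\tau\big)_+,\qquad p(s)=\frac{a(s)}{a(s)+\gamma\tau}.
\]
Let $\tau(\gamma)$ be the largest solution of
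\begin{equation}\label{eq:tau}
\alpha\tau^2=\eta^2+\E\big[(1-p(S))^2S^2+p(S)^2\tau^2\big],
\end{equation}
and let $\rho(\gamma)=\gamma\tau\,(\alpha-\E p(S))$, evaluated at $\tau=\tau(\gamma)$.

\begin{lemma}\label{lem:scalar}
The functions $\tau(\gamma)$ and $\rho(\gamma)$ are continuous and nondecreasing. We have $\tau(\gamma)=0$ exactly when $\eta=0$ and $\alpha\ge1+\gamma^2$. Where $\tau(\gamma)>0$, the function $\rho$ is positive and strictly increasing, and $\rho(\gamma)\to\infty$ as $\gamma\to\infty$.
\end{lemma}

\begin{proof}
For $\tau>0$, equation \eqref{eq:tau} reads
\begin{equation}\label{eq:tau2}
\alpha=\frac{\eta^2}{\tau^2}+\E\,h_\gamma(S^2/\tau^2),\qquad
h_\gamma(u)=\begin{cases}u,&1+u\le\gamma^2,\\ 1+\gamma^2-2\gamma/\sqrt{1+u},&1+u>\gamma^2.\end{cases}
\end{equation}
The right-hand side is continuous, strictly decreasing in $\tau$ and nondecreasing in $\gamma$. It tends to $0$ as $\tau\to\infty$. As $\tau\to0$, it tends to $\infty$ if $\eta>0$ and to $1+\gamma^2$ otherwise. This proves the claims about $\tau$. Since $h_\gamma(s^2/\tau^2)\ge2p(s)$, we have $\alpha-\E p(S)\ge\alpha/2$ whenever $\tau>0$. Also $p(s)$ is nonincreasing in both $\gamma$ and $\tau$. The claims about $\rho$ follow.
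\end{proof}

We can now attach parameters to each $\lambda$. Let $\lambda_c=\rho(1)$.
\begin{itemize}
\item If $\lambda\le\lambda_c$, take $\gamma=1$ and $b=\lambda_c-\lambda$.
\item If $\lambda>\lambda_c$, take the unique $\gamma$ with $\rho(\gamma)=\lambda$, and $b=0$.
\end{itemize}
In both cases put $\tau=\tau(\gamma)$ and
\[
R=\alpha\tau^2-\eta^2,\qquad M=\E a(S)+b .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, let $\hat\theta$ be any measurable choice of network with $\cJ(\hat\theta)\le\inf\cJ+o(1)$, and let $\hat f=f_{\hat\theta}$. Then, for every bounded Lipschitz function $\mathcal L$,
\[
\frac1D\sum_{t=1}^D\E_x\,\mathcal L\big(\hat f_t(x)-f_t^\star(x)\big)\longrightarrow\E\,\mathcal L\big(\sqrt R\,Z\big)\qquad\text{in probability},
\]
where $x\sim\mathsf N(0,I_d)$ is a fresh input.
\end{theorem}

The proof occupies Appendices~\ref{app:ridge}--\ref{app:main}. We first build a nearly optimal dual solution from the residuals of a ridge regression on the true neurons. In sparse recovery, one would next use the slack in the dual constraints to rule out other neurons. That route is closed here: when $\gamma=1$ and $\tau>0$, the constraint of \emph{every} neuron is asymptotically tight. We show instead that near-optimality determines the Gram matrix of the hidden layer on the training inputs, up to a perturbation of small norm and one of small rank. Statements of this form concentrate strongly enough to pass to fresh inputs.

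\begin{remark}
Theorem~\ref{thm:main} describes the limiting law of the test error, and $R$ is the variance of that law. In particular, $R$ is the limit of the truncated squared error as the truncation level grows. We do not claim convergence of the untruncated second moment.
\end{remark}

\subsection{The Price of Not Knowing the Neurons}

Consider an oracle that knows $w_k^\star$, $s_k$, $q^\star$ and $\eta$, and predicts by the posterior mean. For $\eta>0$ its mean squared error tends to
\begin{equation}\label{eq:oracle}
R_{\rm or}(\alpha)=\alpha\nu-\eta^2,\qquad\text{where $\nu$ is the largest solution of }\ \alpha\nu=\eta^2+\E\frac{S^2\nu}{S^2+\nu}.
\end{equation}
This is the classical formula for Bayesian linear regression (see Remark~\ref{rem:oracle}). We use it to define $R_{\rm or}$ at $\eta=0$ as well. Write $R_0(\alpha)$ for the value of $R$ at $\lambda=0$.

\begin{corollary}\label{cor:two}
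The following hold for every law of $S$ and every $\eta\ge0$.
\begin{enumerate}
\item[(i)] $R$ is constant for $\lambda\in[0,\lambda_c]$ and nondecreasing for $\lambda\ge\lambda_c$. Thus interpolation is optimal along the regularization path.
\item[(ii)] If $\eta=0$, then $R_0(\alpha)=0$ exactly when $\alpha\ge2$. If also $S\equiv1$, then
\[
R_0(\alpha)=\frac{(2-\alpha)^2}{4-\alpha}\qquad\text{for }\alpha<2 .
\]
\item[(iii)] $R_0(2\alpha)\le R_{\rm or}(\alpha)$ for all $\alpha$, and no factor smaller than $2$ has this property.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) and the first claim of (ii) follow from Lemma~\ref{lem:scalar}. For $\gamma=1$, equation \eqref{eq:tau2} becomes
\begin{equation}\label{eq:tau3}
\alpha=\frac{\eta^2}{\tau^2}+2\,\E\Big[1-\frac1{\sqrt{1+S^2/\tau^2}}\Big].
\end{equation}
If $\eta=0$ and $S\equiv1$, this gives $\tau/\sqrt{1+\tau^2}=1-\alpha/2$, and $R_0=\alpha\tau^2$ has the stated value.

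For (iii), let $\nu$ be as in \eqref{eq:oracle}. If $\nu=0$, then $\eta=0$ and $\alpha\ge1$, so $R_0(2\alpha)=0$. Otherwise, since $\sqrt{1+2u}\le1+u$, the right-hand side of \eqref{eq:tau3} at $\tau^2=\nu/2$ is at most
\[
\frac{2\eta^2}{\nu}+2\,\E\frac{S^2}{S^2+\nu}=2\alpha .
\]
The solution at ratio $2\alpha$ therefore has $\tau^2\le\nu/2$, and $R_0(2\alpha)\le\alpha\nu-\eta^2$.

Sharpness for $\eta=0$ follows from (ii) and $R_{\rm or}(1)=0$. For $\eta>0$, equations \eqref{eq:tau3} and \eqref{eq:oracle} give $R_0(\alpha)\sim2\eta^2/\alpha$ and $R_{\rm or}(\alpha)\sim\eta^2/\alpha$ as $\alpha\to\infty$.
\end{proof}

\section{Which Neurons Are Shared}\label{sec:neurons}

The quantities $a(s)$ and $b$ describe the hidden layer of the trained network. The next theorem is proved in Appendix~\ref{app:neurons}.

\begin{theorem}\label{thm:neurons}
In the setting of Theorem~\ref{thm:main}, let $\hat\mu=\mu_{\hat\theta}$. Then $|\hat\mu|\to M$ in probability and, for every $\epsilon\in(0,1)$,
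\[
\sum_{k=1}^K\Big|\hat\mu\big\{w:|w^Tw_k^\star|\ge\epsilon\big\}-\frac{a(s_k)}K\Big|\longrightarrow0\qquad\text{in probability}.
\]
\end{theorem}

Since $\epsilon$ may be close to $1$ or to $0$, the neurons fall into two groups. Mass $a(s_k)/K$ sits at the true direction $w_k^\star$, up to sign. The remaining mass $b$ sits on neurons that are nearly orthogonal to every true direction.

The second group explains Corollary~\ref{cor:two}(i). It acts as a ridge penalty of size $b$, and it grows as $\lambda$ decreases so that $b+\lambda=\lambda_c$ stays fixed.

For $\eta=\lambda=0$, $S\equiv1$ and $\alpha\le2$, the true neurons carry the fraction $2/(4-\alpha)$ of the total mass. They therefore carry more than half of it however small $\alpha$ is, even though the individual tasks cannot then be learned accurately.

\section{The Number of Tasks}\label{sec:tasks}

Under Assumption~\ref{as}, the number of labels $ND$ may exceed the number of input weights $Kd$ by little more than a logarithm. The next result shows that, for noisy labels and $\ell=1$, substantially fewer tasks are useless to any method. This includes training each task separately.

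\begin{proposition}\label{prop:lower}
Let $\ell=1$, $\eta>0$ and $q^\star=0$, and let the $w_k^\star$ be independent and uniform on the sphere. Suppose that parts (a) and (d) of Assumption~\ref{as} hold and that $D=o(d)$. Then every estimator satisfies
\[
\liminf\ \frac1D\sum_t\E\|\hat f_t-f_t^\star\|_{L^2}^2\ \ge\ \E S^2,
\]
which is the error of predicting zero.
\end{proposition}

\begin{proof}
Extra tasks can only help, so assume $K\le D=o(d)$. Reveal also the matrix $B=(\beta_{t,k})$, and let $\mathcal F$ denote all the available information. The posterior mean of $f_t^\star$ is $\sum_k\beta_{t,k}g_k$, where $g_k=\E[\phi_{w_k^\star}\mid\mathcal F]$. Its squared norm, averaged over $t$, is at most $(\|B\|^2/D)\sum_k\|g_k\|^2$. The variable $K\|B\|^2/D$ has bounded second moment, and $\|g_k\|\le1$. So it suffices to show that $\sum_k\E\|g_k\|^2=o(K)$.

Let $w_k'$ be a posterior draw of $w_k^\star$. Then $\E\|g_k\|^2\le\E|w_k^{\star T}w_k'|$. Independent uniform vectors satisfy $\E\exp(d(w^Tw')^2/4)\le\sqrt2$. The Donsker--Varadhan inequality therefore gives $\frac d4\E(w_k^{\star T}w_k')^2\le I(w_k^\star;\mathcal F)+1$. By independence of the $w_k^\star$ and the capacity of the Gaussian channel,
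\[
\sum_kI(w_k^\star;\mathcal F)\le\frac{ND}2\log\Big(1+\frac{\max_ks_k^2}{\eta^2}\Big)=o(Kd).\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Multi-Task Learning with Neural Networks}
\citet{heiss} and \citet{shenouda} describe in function space how weight decay couples the outputs of a network. \citet{nakhleh} show that, with many tasks on common inputs, each output approximately solves a kernel problem whose kernel is set by the optimal neurons. Theorems~\ref{thm:main} and~\ref{thm:neurons} identify the neurons and the resulting error when each task has its own inputs. \citet{maurer} and \citet{du} bound the error of shared representations from above. \citet{collins} prove that a gradient method recovers a shared subspace. These works do not give exact errors or thresholds.

\subsection{Teacher--Student Models}
\citet{akiyama} recover a scalar teacher with orthogonal neurons and positive output weights from polynomially many samples. \citet{wang} locate phase transitions for a planted linear model or a single neuron. \citet{delgrande} use dual certificates to study sparsity and stability. For quadratic activations, where the network is a matrix model, sharp asymptotics with a growing teacher width are known \citep{erba,martin}.

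\subsection{The Multi-Task Lasso and High-Dimensional Asymptotics}
\citet{lounici} showed that the error bound of the multi-task lasso stops depending on the number of features when there are many tasks. Its reformulation as kernel learning goes back to \citet{argyriou}.

The closest precedent for our formulas is block-sparse recovery with Gaussian measurements \citep{stojnic,donoho}. For long blocks, a fraction $\epsilon$ of which are active, the critical sampling ratio there is $2\epsilon-\epsilon^2$, which contains the same factor two. Equation \eqref{eq:tau} is formally the state evolution of block soft thresholding at infinite block length. Those results concern finitely many independent Gaussian features. Here the features are nonlinear, correlated and indexed by a continuum.

That many weak features can act as a ridge penalty is familiar from benign overfitting \citep{bartlett}. Our proofs use the standard leave-one-out analysis of ridge regression \citep[compare][]{dobriban}, Maurey's sampling argument \citep{pisier}, and the ghost sample of \citet{vc}. The concentration inequalities we use can be found in \citet{blm}.

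\section{Conclusion}

In the model studied here, weight decay shares the right neurons, and it needs at most twice as many samples per task as an oracle that knows them. The analysis concerns global near-minimizers and does not say whether gradient descent finds them. It also uses the fact that all neurons have the same $L^2$ norm, which fails for trainable hidden biases or anisotropic inputs. The learning curves in those settings, and in the intermediate regime $K\asymp d$, remain open.

\appendix

\section{Ridge Regression with Orthonormal Features}\label{app:ridge}

Let $W$ be the matrix with rows $w_k^{\star T}$. For a sample $X$ and a function $g$, write $g(X)$ for the vector of its values. We write $\ave$ for an average over an index and $\|\cdot\|$ for the Euclidean or operator norm.

\begin{lemma}\label{lem:features}
Let $\tilde\phi$ be a fixed polynomial of degree $L$, with $\E\tilde\phi(Z)^2=1$ and no Hermite component of degree less than $\ell$. Let $G=\E\,\tilde\phi(Wx)\tilde\phi(Wx)^T$. There are orthonormal polynomials $\psi=(\psi_1,\dots,\psi_K)$ of degree at most $L$ with $\tilde\phi(Wx)=G^{1/2}\psi(x)$. They satisfy $\E\|\psi(x)-\tilde\phi(Wx)\|^2=o(K)$ and
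\begin{equation}\label{eq:qf}
\sup_{\|Q\|\le1}\E\big|\psi(x)^TQ\psi(x)-\tr Q\big|=o(K).
\end{equation}
\end{lemma}

\begin{proof}
The polynomials of degree at most $L$ form a space of dimension at least $K$, so polar decomposition gives $\psi$. By Assumption~\ref{as}(c),
\[
\E\|\psi(x)-\tilde\phi(Wx)\|^2=\|G^{1/2}-I\|_F^2\le\|G-I\|_F^2=o(K).
\]
It therefore suffices to prove \eqref{eq:qf} with $\tilde\phi(Wx)$ in place of $\psi(x)$. That quadratic form has mean $\tr(QG)=\tr Q+o(K)$. By the Gaussian Poincar\'e inequality, its variance is at most
\[
4\|W\|^2\,\E\big[\max_k\tilde\phi'(w_k^{\star T}x)^2\,\|\tilde\phi(Wx)\|^2\big]=O\big((1+K^{1-c})K\log^LK\big)=o(K^2).\qedhere
\]
\end{proof}

Let $X$ consist of $N$ independent Gaussian inputs, and let $\Psi\in\R^{N\times K}$ have rows $\psi(x_i)^T$. Given $A=\diag(a_k)$ and $\rho>0$, define
\begin{equation}\label{eq:ridge}
H=\Psi A\Psi^T/K+\rho I,\qquad \tilde y=\Psi\beta+\xi,\qquad z=H^{-1}\tilde y,\qquad \hat\beta=A\Psi^Tz/K,
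\end{equation}
where $\beta$ and $\xi$ are distributed as in one task. Let $\kappa_K>0$ and $\tau_K\ge0$ be the unique solutions of
\begin{equation}\label{eq:finite}
\alpha\kappa_K=\rho+\ave_k\frac{a_k\kappa_K}{a_k+\kappa_K},\qquad
\alpha\tau_K^2=\eta^2+\ave_k\frac{s_k^2\kappa_K^2+a_k^2\tau_K^2}{(a_k+\kappa_K)^2}.
\end{equation}

\begin{lemma}\label{lem:ridge}
Let $\psi$ be as in Lemma~\ref{lem:features}, and let $\rho$ and the $a_k$ lie in a fixed compact subset of $(0,\infty)$. For a unit vector $g\in L^2$, put $u_k=\langle g,\psi_k\rangle$, $u_0^2=1-\sum_{k\ge1}u_k^2$ and $a_0=s_0=0$. Uniformly over such $g$ with bounded fourth moment,
\begin{align}
\frac1K\E\,g(X)^TH^{-1}g(X)&=\sum_{k=0}^K\frac{u_k^2}{a_k+\kappa_K}+o(1),&
\frac1K\E\tr H^{-1}&=\frac1{\kappa_K}+o(1),\label{eq:first}\\
\frac1K\E\big(z^Tg(X)\big)^2&=\sum_{k=0}^Ku_k^2\frac{s_k^2+\tau_K^2}{(a_k+\kappa_K)^2}+o(1),&
\frac1K\E\|z\|^2&=\frac{\tau_K^2}{\kappa_K^2}+o(1).\label{eq:second}
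\end{align}
Moreover, $\|\Cov(z\mid X)\|$ and $K\|\Cov(\hat\beta\mid X)\|$ are bounded by a constant that does not depend on $\psi$. Given $X$ and a fresh input $x$, the variable $\psi(x)^T(\hat\beta-\beta)$ is centered Gaussian, and its variance is $\alpha\tau_K^2-\eta^2+o(1)$ in probability.
\end{lemma}

\begin{proof}
By hypercontractivity, all unit vectors in the span of $\psi$ have bounded fourth moment. Put
\[
\Gamma=A-A\Psi^TH^{-1}\Psi A/K=\big(A^{-1}+\Psi^T\Psi/(K\rho)\big)^{-1},\qquad \hat u=A\Psi^TH^{-1}g(X)/K,
\]
and let $\Gamma_-$ and $\hat u_-$ be the same objects computed without the first input. Then $0\preceq\Gamma\preceq A$ and $\E\|\hat u\|^2=O(1)$, and likewise for $\Gamma_-$ and $\hat u_-$. The Schur complement formula gives
\[
(H^{-1})_{11}=1/\omega_1,\qquad (H^{-1}g(X))_1=r/\omega_1,\qquad \hat u-\hat u_-=\Gamma_-\psi(x_1)\,r/(K\omega_1),
\]
where $r=g(x_1)-\psi(x_1)^T\hat u_-$ and $\omega_1=\rho+\psi(x_1)^T\Gamma_-\psi(x_1)/K$. Hence $\E r^2=O(1)$ and $\E\|\hat u-\hat u_-\|=O(K^{-1/2})$.

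Removing an input changes $\Gamma$ by a bounded matrix of rank one. By the Efron--Stein inequality and \eqref{eq:qf}, $\omega_1-\alpha\bar\kappa\to0$ in probability, where $\alpha\bar\kappa=\rho+\E\tr\Gamma/K$. Since $\omega_1\ge\rho$, exchangeability and H\"older's inequality give, uniformly over $g'$ with bounded fourth moment,
\[
\frac1K\E\,g'(X)^TH^{-1}g(X)=\frac NK\,\E\frac{g'(x_1)\,r}{\omega_1}=\frac1{\bar\kappa}\big\langle g',\,g-\psi^T\E\hat u\big\rangle+o(1).
\]
Let $g'$ range over the unit vectors in the span of $\psi$, and write $u=(u_1,\dots,u_K)$. This gives $\E\hat u=A(A+\bar\kappa I)^{-1}u+o(1)$ in Euclidean norm. Taking $g'=g$, and using $(H^{-1})_{11}=1/\omega_1$, then gives \eqref{eq:first} with $\bar\kappa$ in place of $\kappa_K$. The case $g=\psi_k$ shows that $\E\Gamma_{kk}=a_k\bar\kappa/(a_k+\bar\kappa)+o(1)$. Therefore
\[
\alpha=\rho/\bar\kappa+\ave_k a_k/(a_k+\bar\kappa)+o(1).
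\]
The right-hand side has slope at most $-\rho/\bar\kappa^2$, and $\bar\kappa$ is bounded, so $\bar\kappa=\kappa_K+o(1)$.

Next let $\Sigma=\Cov(\tilde y\mid X)=\Psi\diag(s_k^2)\Psi^T/K+\eta^2I$. This is bounded by a constant multiple of $H$, which gives the two covariance bounds. Apply \eqref{eq:first} to $H+\epsilon\Sigma$ for $\epsilon\in[0,1]$, that is, to the parameters $a_k+\epsilon s_k^2$ and $\rho+\epsilon\eta^2$. Both sides have bounded second derivatives in $\epsilon$, so their derivatives at $0$ agree up to $o(1)$. Differentiating the first equation in \eqref{eq:finite} shows that the derivative of $\kappa_K$ is $\tau_K^2$. This proves \eqref{eq:second}.

Finally, let $\Theta=\Cov(\hat\beta-\beta\mid X)$, which has norm $O(1/K)$. Equations \eqref{eq:first} and \eqref{eq:second} with $g=\psi_k$ give
\[
\E\tr\Theta=\ave_k\Big[s_k^2-\frac{2a_ks_k^2}{a_k+\kappa_K}+\frac{a_k^2(s_k^2+\tau_K^2)}{(a_k+\kappa_K)^2}\Big]+o(1)=\alpha\tau_K^2-\eta^2+o(1).
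\]
Since $\hat\beta-\beta=-\Gamma A^{-1}\beta+\Gamma\Psi^T\xi/(K\rho)$, replacing one input changes $\Theta$ by a matrix of bounded rank. So $\tr\Theta$ has variance $O(1/K)$. By \eqref{eq:qf}, $\psi(x)^T\Theta\psi(x)-\tr\Theta\to0$ in probability.
\end{proof}

\begin{remark}\label{rem:oracle}
The oracle's posterior covariance is $\Gamma/K$, computed with $a_k=s_k^2$, $\rho=\eta^2$ and the features $\phi(Wx)$. The Gram matrix of these features is within $o(\sqrt K)$ of $I$ in Frobenius norm, so the oracle's error is $\E\tr\Gamma/K+o(1)$. Now $\Gamma$ is Lipschitz in $\Psi^T\Psi/K$ for the trace norm. Approximating $\phi$ by polynomials and using the formula for $\E\Gamma_{kk}$ gives \eqref{eq:oracle}.
\end{remark}

\section{A Nearly Optimal Dual Solution}\label{app:dual}

Fix $\delta\in(0,1)$ and take
\[
a_k=a(s_k)+\delta,\qquad b_\delta=b+\delta,\qquad \rho=b_\delta+\lambda .
\]
Let $C_\delta$ bound $K\|\Cov\beta\|$ and $K\|\Cov(\hat\beta\mid X)\|$. Let $\tilde\phi$ be a normalized Hermite truncation of $\phi$ with $C_\delta\|\phi-\tilde\phi\|_{L^2}^2\le\delta$, and let $\psi$ be given by Lemma~\ref{lem:features}. Define $\Psi_t,H_t,\tilde y_t,z_t,\hat\beta_t$ for each task by \eqref{eq:ridge}.

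Let $\tilde z_t$ be the projection of $z_t$ onto the orthogonal complement of $\cP(X_t)=\{q(X_t):q\in\cP\}$. Define $c(w)\in\R^D$ and the dual value $V$ by
\[
c_t(w)=\frac{\tilde z_t^T\phi_w(X_t)}{\sqrt{KD}},\qquad V=\frac1K\ave_t\big(2\tilde z_t^Ty_t-\lambda\|\tilde z_t\|^2\big).
\]
From here on, $o(\cdot)$ and $O(\cdot)$ for random quantities are meant in probability.

\begin{proposition}\label{prop:dual}
Let $\delta\to0$ sufficiently slowly as $K\to\infty$. Then \eqref{eq:qf} holds, $\E\|\psi(x)-\phi(Wx)\|^2=o(K)$, and there is a constant $\zeta\in[0,1]$ such that:
\begin{enumerate}
\item[(i)] $\ave_t\|z_t\|^2/K\to\zeta$, $\ave_t\|z_t-\tilde z_t\|^2=o(K)$ and $\ave_t\|y_t-q_t^\star(X_t)-\tilde y_t\|^2=o(K)$;
\item[(ii)] $\sup_w\|c(w)\|\le1+o(1)$;
\item[(iii)] $V\to2M+\lambda\zeta$ and $\inf\cJ\le V+o(1)$;
\item[(iv)] $\psi(x)^T\hat\beta_t-\phi(Wx)^T\beta_t$ converges in law to $\sqrt R\,Z$.
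\end{enumerate}
\end{proposition}

\begin{proof}
We prove each assertion for fixed $\delta$, up to an error that vanishes when $K\to\infty$ and then $\delta\to0$. A diagonal choice of $\delta$ completes the proof. Limits and $o(\cdot)$ terms below are taken in this order.

\paragraph{The scalar parameters.} Suppose that $\tau>0$. Then $b+\lambda=\rho(\gamma)>0$, and $(\gamma\tau,\tau)$ solves the limiting form of \eqref{eq:finite}. So $\kappa_K\to\gamma\tau$, $\tau_K\to\tau$ and $\tau_K^2/\kappa_K^2\to\zeta=\gamma^{-2}$.

Suppose instead that $\tau=0$. Then $\eta=\lambda=b=0$, $\alpha\ge2$ and $a(s)=s$. In this case \eqref{eq:finite} gives $\kappa_K\le\delta/(\alpha-1)$ and $\tau_K^2/\kappa_K^2\to\zeta=1/(\alpha-1)$.

In both cases $\zeta\le1$ and $b\zeta=b$. Also, the ratios $(s_k^2+\tau_K^2)/(a_k+\kappa_K)^2$ converge uniformly to limits that are at most $1$, and that equal $1$ when $a(s_k)>0$. Lemma~\ref{lem:ridge} now gives (iv). By \eqref{eq:second} and Chebyshev's inequality over the tasks, it also gives
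\begin{equation}\label{eq:lln}
\ave_t\|z_t\|^2/K\to\zeta,\qquad \ave_t\hat\beta_t^TA^{-1}\hat\beta_t\to\E a(S).
\end{equation}

\paragraph{Proof of (i).} The covariance bound gives $\E\|z_t-\tilde z_t\|^2=O(\dim\cP)=o(K)$. The last claim follows from the choice of $\tilde\phi$.

\paragraph{Proof of (ii).} Let $U$ be the matrix with rows $1$ (if $\ell=1$) or $(1,x_i^T)$ (if $\ell=2$), and let $\Pi$ project onto its range. With probability tending to one, $U^TU\succeq NI/2$. Since $\phi_w\perp\cP$, we have $\E\|U^T\phi_w(X)\|^2=O(N\dim\cP)$. It follows that $\E\|\Pi\phi_w(X)\|^2=o(K)$, and hence $\E(z^T\Pi\phi_w(X))^2=o(K)$. With \eqref{eq:second}, this gives $\E\|c(w)\|^2\le1+o(1)$ uniformly in $w$.

For a large constant $C_1$, the events $\|z_t\|^2\le C_1K$ hold for all $t$ with probability tending to one. Let
\[
Y_t=K^{-1}\big(\tilde z_t^T\phi_w(X_t)\big)^2\,\mathbf 1\{\|z_t\|^2\le C_1K\}.
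\]
We claim that $\Pr(Y_t>u)\le C'e^{-c'u}$. The norm $\|\phi_w(X_t)\|$ is a Lipschitz function of the standard Gaussian vector $X_tw$, with mean at most $\sqrt N$. If $u>4C_1N$, then $Y_t>u$ forces $\|\phi_w(X_t)\|^2>u/C_1$, and Gaussian concentration applies. If $u\le4C_1N$, then $\|\phi_w(X_t)\|\le2\sqrt N$ except with probability $e^{-c'u}$. On that event, $\tilde z_t^T\phi_w(X_t)$ is conditionally Gaussian with variance $O(K)$. This proves the claim.

By Bernstein's inequality, $\ave_tY_t$ exceeds its mean by a fixed amount with probability exponentially small in $D$. Let $\cN$ be a $K^{-C_0}$-net of the sphere, so that $\log|\cN|=O(d\log K)=o(D)$. A union bound proves (ii) on $\cN$. The Lipschitz constant of $c$ is polynomial in $K$ with probability tending to one, so (ii) follows for large $C_0$.

\paragraph{Proof of (iii).} We have $z^T\tilde y/K=\hat\beta^TA^{-1}\hat\beta+\rho\|z\|^2/K$. So (i), \eqref{eq:lln} and $b\zeta=b$ give $V\to2M+\lambda\zeta$. For the upper bound, consider
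\[
f_t^0=q_t^\star+\sum_k\hat\beta_{t,k}\,\phi_{w_k^\star}+b_\delta\sqrt{KD}\int c_t(w)\,\phi_w\dd w,
\]
where $\dd w$ is the uniform probability measure. By the Cauchy--Schwarz inequality, its mass in \eqref{eq:rep} is at most
\[
(\ave_ka_k)^{1/2}\big(\ave_t\hat\beta_t^TA^{-1}\hat\beta_t\big)^{1/2}+b_\delta\sup_w\|c(w)\|\le M+o(1).
\]

On $X_t$, the sum over $k$ equals $\Psi_t\hat\beta_t$ up to a mean squared error $o(K)$, by the choice of $\tilde\phi$. The integral term equals $b_\delta T_t\tilde z_t$, where $T_t=\int\phi_w(X_t)\phi_w(X_t)^T\dd w$. A diagonal entry of $T_t$ has mean $1$ and variance $\iint\Cov(\phi_w^2,\phi_{w'}^2)=o(1)$. An off-diagonal entry has second moment $\iint\langle\phi_w,\phi_{w'}\rangle^2=O(d^{-\ell})$. Thus $\E\|T_t-I\|_F^2=o(K)$, and so $\E\|(T_t-I)\tilde z_t\|^2=o(K)$. Since $\tilde y_t=\Psi_t\hat\beta_t+\rho z_t$, we obtain
\[
y_t-f_t^0(X_t)=\lambda z_t+r_t,\qquad \ave_t\|r_t\|^2=o(K).
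\]

It remains to fit the $r_t$ exactly with mass $o(1)$. Let $\sigma_j$ be the Hermite coefficients of $\sigma$. By homogeneity, the matrix $T_t'=\int\sigma(X_tw)\sigma(X_tw)^T\dd w$ has entries
\[
\frac{\|x_i\|\|x_{i'}\|}d\sum_j\sigma_j^2\cos^j\angle(x_i,x_{i'}).
\]
Each term of this series is positive semidefinite, and $\sigma_6\ne0$. With probability tending to one, in every task, $\|x_i\|^2\ge d/2$ and all off-diagonal cosines are at most $d^{-2/5}$ in magnitude. Since $N=o(d^2)$, the term $j=6$ and Gershgorin's theorem give $T_t'\succeq\sigma_6^2I/4$ for all $t$. The output weights $w\mapsto r_t^T(T_t')^{-1}\sigma(X_tw)$ then fit the $r_t$, with mass $O\big((\ave_t\|r_t\|^2/K)^{1/2}\big)=o(1)$. The corrected network has residuals $\lambda z_t$ and objective at most $2M+\lambda\zeta+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the objects of Proposition~\ref{prop:dual}, with $\delta\to0$. Give each task $N$ further independent test inputs, and let $\bar X_t$ list the training inputs followed by the test inputs. When $t$ is not averaged over, it is uniformly random and independent of everything else, and we often omit it.

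We measure matrices by
\[
\rk B=\inf\{\epsilon:\ B=B_1+B_2,\ \|B_1\|\le\epsilon,\ \rank B_2\le\epsilon K\}.
\]
This quantity is subadditive, is at most $\rank(B)/K$, and does not increase on passing to a submatrix. It tends to zero if the trace norm or the squared Frobenius norm of $B$ is $o(K)$. If $\rk B\to0$, then $\rk{BB'}\to0$ whenever $\|B'\|=O(1)$ or $\|B'\|_F^2=O(K)$. In the latter case this holds because $B'$ has only $O(K/\Lambda^2)$ singular values above $\Lambda$.

Let $\cN$ be a $K^{-C_0}$-net of the sphere, with $C_0$ a large constant. By Assumption~\ref{as}(b), we can choose an integer $m$ with $m/K\to\infty$ and $\log|\cN^m|=o(KD)$. We call an element $\Omega$ of $\cN^m$ a \emph{dictionary}.

\begin{lemma}\label{lem:select}
Suppose that, for each dictionary $\Omega$, the events $E_{\Omega,1},\dots,E_{\Omega,D}$ are independent and have probability at most $e^{-c'K}$, where $c'>0$ is fixed. Then $\Pr(E_{\hat\Omega,t})\to0$ for every data-dependent dictionary $\hat\Omega$.
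\end{lemma}

\begin{proof}
For fixed $\Omega$ and $\epsilon>0$, at least $\epsilon D$ of the events occur with probability at most $2^De^{-c'\epsilon KD}$. Take a union bound over $\Omega$.
\end{proof}

For a dictionary $\Omega=(w_1,\dots,w_m)$ and any sample, let $\Phi$ have entries $\phi_{w_j}(x_i)/\sqrt m$ and let $\Psi$ have rows $\psi(x_i)^T$. Define
\[
G_0=\Psi A\Psi^T/K+b_\delta I,\qquad \Delta=M\,\Phi\Phi^T-G_0 .
\]
Barred matrices are computed on $\bar X$ and unbarred ones on $X$. We proceed in five steps.

\paragraph{Step (i): The output weights align with the dual solution.}
Write $\hat f$ as in \eqref{eq:rep}, with $\mu=\hat\mu$. Since $\tilde z_t\perp\cP(X_t)$, expanding the square gives
\[
\cJ(\hat\theta)-V\ \ge\ 2\int\big(1-e^Tc\big)\dd\hat\mu+\frac1{\lambda K}\ave_t\big\|y_t-\hat f_t(X_t)-\lambda\tilde z_t\big\|^2,
\]
with equality if the penalty is replaced by $2|\hat\mu|$. The last term is absent when $\lambda=0$. The left-hand side is at most $o(1)$, and $|\hat\mu|=O(1)$. By Proposition~\ref{prop:dual}(ii), $\|e-c\|^2\le2(1-e^Tc)+o(1)$. Both terms on the right are therefore $o(1)$, and
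\begin{equation}\label{eq:align}
\int\|e-c\|^2\dd\hat\mu\to0,\qquad \ave_t\big\|y_t-\hat f_t(X_t)-\lambda\tilde z_t\big\|^2=o(K).
\end{equation}
The loss term of \eqref{eq:J} thus tends to $\lambda\zeta$. Comparing with $V$ gives $|\hat\mu|\to M$.

\paragraph{Step (ii): Reduction to a dictionary.}
Split $\phi_w(\bar X_t)=\phi'_{w,t}+\phi''_{w,t}$, where $\phi'_{w,t}$ is the projection onto the ball of radius $2\sqrt{2N}$. By Gaussian concentration, $\Pr(\|\phi''_{w,t}\|^2>u)\le e^{-c'(N+u)}$. Bernstein's inequality and the net give
\begin{equation}\label{eq:excess}
\sup_w\sum_t\|\phi''_{w,t}\|^2=o(D).
\end{equation}

Draw $w_1,\dots,w_m$ independently from $\hat\mu/|\hat\mu|$ (arbitrarily if $\hat\mu=0$), and replace $\hat\mu$ in \eqref{eq:rep} by $(|\hat\mu|/m)\sum_j\delta_{w_j}$. Consider the resulting change in $\hat f_t(\bar X_t)$, averaged over $t$ and the draws. The part due to $\phi'$ has mean squared norm at most $8|\hat\mu|^2NK/m=o(K)$. By Cauchy--Schwarz and \eqref{eq:excess}, the part due to $\phi''$ has mean norm at most $2|\hat\mu|\sqrt{K/D}\,o(\sqrt D)=o(\sqrt K)$.

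Round the $w_j$ to $\cN$, which has negligible effect for large $C_0$, and call the result $\hat\Omega$. With this dictionary, the sampled network has values $q_t(\bar X_t)+\bar\Phi_t\vartheta_t$, where $\vartheta_{t,j}=|\hat\mu|\sqrt{KD/m}\,e_t(w_j)$. Up to rounding, $\Phi_t^T\tilde z_t$ has entries $\sqrt{KD/m}\,c_t(w_j)$. So Step (i) gives $\ave_t\|\vartheta_t-M\Phi_t^T\tilde z_t\|^2=o(K)$. For a random task,
\begin{equation}\label{eq:values}
\hat f(\bar X)=q(\bar X)+M\bar\Phi\bar\Phi^T(\tilde z,0)+\bar\Phi r_1+r_2,\qquad\|r_1\|+\|r_2\|=o(\sqrt K),
\end{equation}
where $(\tilde z,0)$ is padded with zeros on the test inputs. Also $\|\bar\Phi\|_F^2=O(K)$ by \eqref{eq:excess}.

The vector that we must control is
\[
h=\hat f(\bar X)-q^\star(\bar X)-\bar G_0(z,0)\in\R^{2N}.
\]
Its test coordinates are $\hat f(x_i)-q^\star(x_i)-\psi(x_i)^T\hat\beta$. Its training half has norm $o(\sqrt K)$, by \eqref{eq:align}, Proposition~\ref{prop:dual}(i) and the identity $G_0z=\tilde y-\lambda z$.

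Let $\cU_1$ be spanned by $\cP(\bar X)$ and by the left singular vectors of $\bar\Phi$ with singular value above $\Lambda_K$. If the deterministic sequence $\Lambda_K$ tends to infinity slowly enough, then \eqref{eq:values} and $\|z-\tilde z\|=o(\sqrt K)$ give
\begin{equation}\label{eq:U1}
\dim\cU_1=o(K),\qquad \dist\big(h-\bar\Delta(z,0),\,\cU_1\big)=o(\sqrt K).
\end{equation}
Note that $\cU_1$ depends only on the dictionary and on $\bar X$.

\paragraph{Step (iii): From one vector to a matrix.}
Let $P$ project $\R^N$ onto the orthogonal complement of the restriction of $\cU_1$ to the training coordinates. By \eqref{eq:U1}, $\|P\Delta z\|=o(\sqrt K)$ for the dictionary $\hat\Omega$.

Fix a dictionary and condition on $\bar X$ and $\xi$. Then $P\Delta z$ is a translate of $Bg$, where $g$ is standard Gaussian and
\[
B=P\Delta H^{-1}\Psi\diag(s_k)/\sqrt K .
\]
If $\rk B>\epsilon$, then $B$ has more than $\epsilon K$ singular values above $\epsilon$. By the lower tail bound for a noncentral chi-square variable, $\|P\Delta z\|^2\le\epsilon^3K/4$ then has probability at most $e^{-c'\epsilon K}$. Lemma~\ref{lem:select} shows that $\rk B\to0$ for $\hat\Omega$. Now $I-P$ has rank $o(K)$, the $s_k$ are bounded below, and $H^{-1}\Psi(A\Psi^T\Psi/K+\rho I)=\Psi$. Therefore
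\begin{equation}\label{eq:DPsi}
\rk{\Delta\Psi/\sqrt K}\to0 .
\end{equation}

\paragraph{Step (iv): From the training inputs to all inputs.}
For a fixed dictionary, let $F_1(\Omega)=\E\rk{\Delta\Psi/\sqrt K}$ and $F_2(\Omega)=\E\rk{\bar\Delta}$. Replacing one input changes either matrix by rank at most three. By McDiarmid's inequality and Lemma~\ref{lem:select}, each of the two random quantities at $\hat\Omega$ is within $o(1)$ of the corresponding $F_i(\hat\Omega)$. In particular, $F_1(\hat\Omega)\to0$ by \eqref{eq:DPsi}.

We claim that $F_1(\Omega)\to0$ implies $F_2(\Omega)\to0$ along any deterministic sequence of dictionaries. Let $I$ be a set of $n=\lfloor K\min\{\alpha/2,1/8\}\rfloor$ training indices, and let $J$ be the other training indices. Resample the inputs in $I$, and mark the new matrices with a prime. Subtracting the rows $J$ of $\Delta\Psi$ and $\Delta'\Psi'$ gives
\[
\rk{\,[\,\Delta_{JI},\,-\Delta'_{JI}\,]\,Y\,}\to0,\qquad Y=\frac1{\sqrt K}\begin{bmatrix}\Psi_I\\ \Psi_I'\end{bmatrix}\in\R^{2n\times K}.
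\]
The Marchenko--Pastur law holds for matrices with i.i.d.\ rows that satisfy \eqref{eq:qf} \citep{yaskov}. Since $2n\le K/4$, all but $o(K)$ of the $2n$ singular values of $Y$ exceed $1/3$. So $Y$ has a bounded right inverse up to rank $o(K)$, and $\rk{\Delta_{JI}}\to0$.

By symmetry of $\Delta$, the rows $I$ of $\Delta\Psi$ now give $\rk{\Delta_{II}\Psi_I/\sqrt K}\to0$. Inverting $\Psi_I/\sqrt K$ in the same way gives $\rk{\Delta_{II}}\to0$. Finally, divide $\bar X$ into a bounded number of groups of size at most $n/2$. Each block of $\bar\Delta$ is a submatrix of a matrix distributed as $\Delta_{II}$. This proves the claim, and we conclude that
\begin{equation}\label{eq:gram}
F_2(\hat\Omega)\to0\qquad\text{and}\qquad\rk{\bar\Delta}\to0\ \text{ for the dictionary }\hat\Omega .
\end{equation}

\paragraph{Step (v): Symmetrization.}
Let $\cU$ be spanned by $\cU_1$ and by the eigenvectors of $\bar\Delta$ whose eigenvalues exceed $\epsilon_K$ in magnitude, where $\epsilon_K\to0$ slowly. By \eqref{eq:U1}, \eqref{eq:gram} and $\|z\|=O(\sqrt K)$, there is $h'\in\cU$ with $\|h-h'\|=o(\sqrt K)$. There is also a deterministic $n_K=o(K)$ such that $\dim\cU\le n_K$ with probability tending to one.

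Fix a dictionary and $\epsilon>0$, and condition on the unordered set of $2N$ inputs. This determines $\cU$ as a space of functions on that set, while the training half is uniformly random. If $\dim\cU\le n_K$, Sauer's lemma shows that there are $e^{o(K)}$ sets of the form $\{i:|u_i|>\epsilon\}$ with $u\in\cU$. By Hoeffding's inequality, a given set of size at least $\epsilon N$ has fewer than a quarter of its elements in the training half with probability at most $e^{-\epsilon N/8}$. By a union bound and Lemma~\ref{lem:select}, with probability tending to one there is no such unbalanced set for $\hat\Omega$.

The set $\{i:|h_i'|>\epsilon\}$ has $o(K)$ training elements, so it has fewer than $\epsilon N$ elements in all. Thus at most $\epsilon N+o(K)$ test coordinates of $h$ exceed $2\epsilon$ in magnitude. The test inputs are independent of $\hat f$ and $\hat\beta$, and $\epsilon$ is arbitrary. Hence
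\[
\hat f_t(x)-q_t^\star(x)-\psi(x)^T\hat\beta_t\to0\qquad\text{in probability}.
\]
We may therefore replace $\hat f_t(x)-f_t^\star(x)$ by $\psi(x)^T\hat\beta_t-\phi(Wx)^T\beta_t$ in the statement of the theorem. The terms of the average are then bounded and i.i.d.\ over $t$. Proposition~\ref{prop:dual}(iv) and Chebyshev's inequality complete the proof. \qed

\section{Proof of Theorem~\ref{thm:neurons}}\label{app:neurons}

Step (i) of Appendix~\ref{app:main} shows that $|\hat\mu|\to M$. For the second claim, let $X$ be a fresh sample of size $N$, and define
\[
G_\mu=\int\phi_w(X)\phi_w(X)^T\dd\mu(w),\qquad G_\star=\ave_k\,a_k\,\phi_{w_k^\star}(X)\phi_{w_k^\star}(X)^T+b_\delta I .
\]
The sampling in Step (ii) changes $G_{\hat\mu}$ by $O(N^2/m)=o(K)$ in mean squared Frobenius norm. The difference $G_\star-G_0$ has mean trace norm $o(K)$, because $\E\|\psi(x)-\phi(Wx)\|^2=o(K)$. So \eqref{eq:gram} gives $\E_X\rk{G_{\hat\mu}-G_\star}\to0$ in probability. By passing to subsequences, it suffices to treat deterministic measures $\mu$ with $|\mu|\to M$ and $\E\rk{G_\mu-G_\star}\to0$.

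\paragraph{Step (i): Convergence in trace norm.}
Assumption~\ref{as}(c) gives $\E\|G_\star\|_F^2=O(K)$. For fixed $\epsilon>0$, let $n_\epsilon$ count the eigenvalues of $G_\mu-G_\star$ below $-\epsilon$, so that $\E n_\epsilon=o(K)$. Since $G_\mu\succeq0$, their magnitudes sum to at most $\sqrt{n_\epsilon}\,\|G_\star\|_F$. The negative part of $G_\mu-G_\star$ therefore has mean trace $o(K)$. Also $\E\tr(G_\mu-G_\star)=o(K)$. Hence $G_\mu-G_\star$ has mean trace norm $o(K)$.

\paragraph{Step (ii): Moments of the neuron measure.}
Fix an even $j>1/c$, with $c$ as in Assumption~\ref{as}. The $j$th Hermite coefficient $\hat\phi_j$ of $\phi$ is nonzero. Apply Lemma~\ref{lem:features} to the normalized Hermite polynomial of degree $j$, and call the resulting system $\chi$. Here $\|G-I\|\le K^{1-cj}\to0$. So the vector $(\langle\phi_w,\chi_k\rangle)_k$ is within $o(1)$ of $\hat\phi_j\big((w^Tw_k^\star)^j\big)_k$ in Euclidean norm, uniformly in $w$.

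Choose any weights $a_k'\in\{1,2\}$. Let $H'$ and $\kappa'$ be built from $\chi$, these weights and $\rho=1$, as in \eqref{eq:ridge} and \eqref{eq:finite}. Since $\|H'^{-1}\|\le1$, Step (i) gives $\E\tr\big(H'^{-1}(G_\mu-G_\star)\big)=o(K)$. Evaluating this expression by \eqref{eq:first} gives
\[
\sum_k\frac{a_k'}{a_k'+\kappa'}\,\varepsilon_{k,j}\to0,\qquad\text{where}\quad\varepsilon_{k,j}=\int(w^Tw_k^\star)^{2j}\dd\mu(w)-\frac{a_k}K .
\]
Taking all $a_k'=1$ shows that $\sum_k\varepsilon_{k,j}\to0$. Next take $a_k'=2$ exactly when $\varepsilon_{k,j}>0$. Since $\kappa'$ is bounded above and below, the two values of $a_k'/(a_k'+\kappa')$ stay separated. Therefore $\sum_k|\varepsilon_{k,j}|\to0$.

\paragraph{Step (iii): Localization.}
Apply Step (ii) with $j$ and with $j+2$, and subtract. This gives
\[
\sum_k\int(w^Tw_k^\star)^{2j}\big(1-(w^Tw_k^\star)^4\big)\dd\mu(w)\to0 .
\]
For each $\epsilon\in(0,1)$ there is a constant $C'$ such that $\big|\mathbf 1\{|u|\ge\epsilon\}-u^{2j}\big|\le C'u^{2j}(1-u^4)$ on $[-1,1]$. Combining this with $\sum_k|\varepsilon_{k,j}|\to0$ and $a_k=a(s_k)+o(1)$ proves the theorem. \qed

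\end{document}
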